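# Tight performance bounds for average consensus in open multi-agent systems with anonymous agents or variable size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest steady-state Mean Square Error with which the agents of an open system can estimate the average of the values currently present. Values are i.i.d., sojourn times are exponential, and all pairs of agents communicate at the same Poisson rate. The known lower bounds assume a constant size and let each newcomer inherit the label of the agent it replaces. We remove these two assumptions in turn. For a constant number of anonymous agents, we obtain the exact optimal error from a tridiagonal linear system, together with an algorithm that attains it. With at least three agents, this error is strictly larger than every lower bound valid with inherited labels, and the worst-case price of anonymity is exactly $3/2$. For Poisson arrivals and unannounced departures, we give the optimal algorithm and its error. If the mean size $n$ tends to infinity and the mean number $\rho$ of communications per sojourn satisfies $\rho/\log n\to\infty$, that error is asymptotic to $\sigma^2(2\log n+\log\rho)/(n\rho)$, where $\sigma^2$ is the variance of the values.

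## I. Introduction

In an open multi-agent system, agents join and leave while a computation is running. An agent that tracks the average of the values held in such a system makes two kinds of mistakes. It misses newcomers it has not heard of, and it keeps counting agents that have left. No algorithm avoids them entirely, so one wants to know the smallest achievable error.

The second kind of mistake depends on how departures become known. If each newcomer takes over the label of the agent it replaces, news of an arrival also identifies a departure. If agents are anonymous, it only reveals that somebody has left. If the size varies, even this indication disappears, and departures must be inferred from silence. This paper measures the cost of each of these losses of information.

### A. State of the art

Pairwise gossip under arrivals and departures was analyzed by Hendrickx and Martin [3]. Recent works study or design particular averaging schemes for open networks, see e.g. [4], [5].

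Lower bounds valid for all algorithms were introduced by Monnoyer de Galland and Hendrickx [1], for a constant size and inherited labels. They expressed the optimal error through the distribution of the age of information, and then relaxed that distribution. Their strongest explicit result is the *Infection bound* [1, Theorem 3]. In [2] they tightened it and covered transients and general interaction models.

Both papers ask what identifiers are worth, and both leave variable size open. Label inheritance is explicitly presented as a relaxation in [2, Section III-B]. To our knowledge, neither question has been settled since.

Our analysis explores the past of an agent backward in time. This is the classical duality of the contact process [6], and related arguments are used for the age of gossip [7], [8]. The new step is to compute, along this exploration, the probability that each known agent is still present when labels are not inherited.

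### B. Contribution

We work in steady state, with i.i.d. values of variance $\sigma^2$, exponential sojourns, and equal Poisson communication rates for all pairs.

1. For $N$ anonymous agents subject to replacements, we determine the optimal error and an optimal algorithm, for every $N\ge2$ and all rates (Theorem 2).
2. For $N\ge3$, this lower bound is strictly larger than the steady-state bounds of [1], [2]. It is always less than $3/2$ times the Infection bound, and the ratio tends to $3/2$ as communications become frequent (Theorem 3).
3. For a population with Poisson arrivals and mean size $n$, we determine the optimal algorithm, its error, and the asymptotics of that error (Theorem 4).

The table summarizes the asymptotic behavior. Here $L$ is the ratio of the pairwise communication rate to the departure rate, $\rho$ is the mean number of communications per sojourn, and $H=\sum_{k=1}^{N-1}1/k$.

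| | $N$ or $n$ fixed, $L\to\infty$ | size $\to\infty$, $\rho/\log(\text{size})\to\infty$ |
|---|---|---|
| Infection bound | $2H\,\sigma^2/(N^2L)$ | $2\log N\cdot\sigma^2/(N\rho)$ |
| Optimum, inherited labels | $(2H+1)\,\sigma^2/(N^2L)$ | $2\log N\cdot\sigma^2/(N\rho)$ |
| Optimum, anonymous | $3H\,\sigma^2/(N^2L)$ | $(2\log N+\log\min\{\rho,N\})\,\sigma^2/(N\rho)$ |
| Optimum, variable size | $\Theta(\log L/L)$ | $(2\log n+\log\rho)\,\sigma^2/(n\rho)$ |

The optimum with inherited labels was already characterized in [1], [2], and no lower bound for that model can exceed it. We rederive it only to compare it with the other quantities.

## II. Problem statement

### A. System description

Each agent stays for an exponential time of rate $\lambda_r$, leaves without notice, and never returns. It holds a constant value $x_j$. The values are i.i.d., have mean $0$ and variance $\sigma^2\in(0,\infty)$, and are independent of all arrivals, departures and communications.

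Each pair of present agents communicates at the times of an independent Poisson process of rate $\lambda_c$. Memory and messages are unlimited. Agents share a clock and know the parameters of the model, but a newcomer knows nothing about past events. We choose the time unit so that $\lambda_r=1$, and write
$$L=\lambda_c/\lambda_r>0,\qquad \varepsilon=1/L .$$

We consider three models, each running since time $-\infty$.

* **Labelled model** [1]. There are $N\ge2$ labels, each held by one agent. A departing agent is replaced at once, and the newcomer receives and knows its label. We set $\rho=(N-1)L$.
* **Anonymous model.** The dynamics and $\rho$ are the same, but the labels are hidden from the agents.
* **Variable-size model.** Agents arrive according to a Poisson process of rate $n>0$, so the size is Poisson with mean $n$. We set $\rho=nL$.

In every model, an agent may use its arrival time as a name. Random identifiers or seeds drawn independently of everything else do not change the conditional expectations below. Our bounds therefore also cover randomized algorithms and agents with fresh random identifiers.

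### B. Objective

Let $\bar x(t)$ be the average value of the agents present at time $t$, and let $y_i(t)$ be the estimate of agent $i$. The Mean Square Error (MSE) is
$$\frac{\mathbb E\sum_{i\text{ present at }t}(\bar x(t)-y_i(t))^2}{\mathbb E[\text{number of agents present at }t]}. \tag{1}$$
For a constant size, this is the criterion of [1]. We denote its infimum over all algorithms by $C_{\rm lab}$, $C_{\rm an}$ and $C_{\rm var}$ in the three models.

We use the marking theorem and the Mecke formula for Poisson processes [9]. The latter states that, for a Poisson process $\Pi$ of intensity $\mu$ and a measurable $F\ge0$,
$$\mathbb E\sum_{u\in\Pi}F(u,\Pi)=\int\mathbb E\,F(u,\Pi+\delta_u)\,\mu(du).$$
When the points are agents, the added agent receives its own independent value and communication clocks.

Criterion (1) is the expected squared error of a single agent $o$, called the *observer*. For a constant size, $o$ holds a uniformly chosen label. For a variable size, the Mecke formula shows that $o$ is an agent of age ${\rm Exp}(1)$ added to an independent stationary system.

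### C. Preliminary notions

**Definition 1** (after [1]). The *knowledge set* of a newcomer contains its arrival time and its value, and also its label in the labelled model. When two agents communicate, both take the union of their knowledge sets and add the time and the participants of that communication.

Any estimate is a function of the knowledge set and of the time. Conversely, any such function can be implemented.

**Definition 2.** Fix the time $t$ and the observer $o$.

* An agent is *current* if it is present at time $t$.
* An agent $j\ne o$ is *discovered* if a chain of communications with increasing times leads from $j$ to $o$ by time $t$. We write $t-s_j$ for the latest starting time of such a chain. The observer counts as discovered, with $s_o=0$.
* A discovered agent that arrived at time $t-a_j$ is *active* at the backward times $s\in[s_j,a_j)$. We call $s_j$ its *discovery* and $a_j$ its *exit*.
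* $K(s)$ is the number of agents active at $s$.

As $s$ increases from $0$, an agent becomes active when it communicates with an active one, and it stays active until its arrival is reached. The process $K$ reaches $0$ after finitely many events almost surely. For a constant size, it is a finite Markov chain absorbed at $0$. For a variable size, the system has been empty at arbitrarily early times.

By induction on Definition 1, the knowledge set of $o$ consists of the initial data of the discovered agents and of the communications involving an active agent. We denote by $\mathcal F$ this *record*, with values and labels removed. Since exits reveal arrival times, the agents in $\mathcal F$ can equivalently be numbered in order of discovery.

Sums over agents $j$ run over the discovered agents. We write $\chi_j$ for the indicator that $j$ is current, and $Z$ for the number of current agents that are never discovered. The size at time $t$ is $R=Z+\sum_j\chi_j$.

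## III. Bound in terms of the presence of the known agents

The following theorem reduces all three models to finding the conditional law of $((\chi_j),Z)$. It extends the conditional expectation argument of [1, Proposition 1].

**Theorem 1.** *Let $\mathcal G$ be the knowledge set of $o$ without the values, and let $\mathbb E_{\mathcal G}$ denote conditional expectation. The estimate*
$$y_o=\sum_j x_j\,\mathbb E_{\mathcal G}[\chi_j/R] \tag{2}$$
*is optimal. Its MSE is*
$$\sigma^2\,\mathbb E\Big[\sum_j{\rm Var}_{\mathcal G}\Big(\frac{\chi_j}{R}\Big)+\frac Z{R^2}\Big]
=\sigma^2\,\mathbb E\,\frac{Z+\sum_j\chi_j(1-\chi_j')}{RR'}, \tag{3}$$
*where primes denote a conditionally independent copy given $\mathcal G$. For a constant size, with $p_j=\mathbb E_{\mathcal G}\chi_j$, this equals*
$$\frac{\sigma^2}{N^2}\Big(N-1-\mathbb E\sum_{j\ne o}p_j^2\Big). \tag{4}$$

*Proof.* The conditional expectation of $\bar x(t)$ given the knowledge set minimizes the MSE. The values are centered, mutually independent and independent of the events. This conditional expectation is therefore (2), and its MSE is the left side of (3).

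Since $\chi_j^2=\chi_j$ and $Z+\sum_j\chi_j=R$, that left side equals
$$\sigma^2\,\mathbb E\Big[\frac1R-\frac{\sum_j\chi_j\chi_j'}{RR'}\Big]=\sigma^2\,\mathbb E\,\frac{R'-\sum_j\chi_j\chi_j'}{RR'} .$$
Exchanging the two copies gives (3). Taking $R=R'=N$ and $p_o=1$ gives (4). ∎

## IV. Constant size: anonymous model

### A. Presence probabilities

When $K=k$, discoveries occur at rate $k(N-k)L$ and exits at rate $k$. Define
$$\pi(s)=\prod_{l:\,a_l\le s}\frac{N-K(a_l^-)}{N-K(a_l^-)+1},$$
where the product runs over the exits up to $s$.

**Proposition 1.** *Let $j\ne o$ be discovered, and call its label new if that label was not active before $s_j$.*

*(a) In the labelled model, $p_j=e^{-s_j}$ if the label of $j$ is new, and $p_j=0$ otherwise.*

*(b) Given $\mathcal F$, the label of $j$ is new with probability $\pi(s_j)$.*

*(c) In the anonymous model, $p_j=e^{-s_j}\pi(s_j)$.*

*Proof.* (a) Agent $j$ is current exactly when its label undergoes no replacement in $(t-s_j,t]$. If the label is not new, an exit has revealed such a replacement. Suppose it is new. The labelled exploration reads the replacement clock of a label only while that label is active. The part of the clock in $(t-s_j,t]$ is thus never read, and it remains Poisson of rate $1$ given the labelled record.

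(b) All inactive labels are discovered at the same rate, and the transition rates of the unlabelled record do not depend on the labels. We may therefore generate $\mathcal F$ first, and then assign a uniformly chosen inactive label to each discovery.

Let $M(s)$ count the labels that have never been active up to $s$. We claim that
$$\mathbb E_{\mathcal F}M(s)=(N-K(s))\,\pi(s).$$
This holds at $s=0$. Consider an event, and let $m=N-K$ and $\pi$ be the values just before it.

At a discovery, the chosen label is new with probability $\mathbb E_{\mathcal F}M/m=\pi$. Hence $\mathbb E_{\mathcal F}M$ becomes $(m-1)\pi$, as claimed. At an exit, $M$ is unchanged, and so is the right side, because $(m+1)\cdot\pi m/(m+1)=m\pi$. This proves the claim and (b).

(c) Take the conditional expectation of (a) given $\mathcal F$. ∎

### B. Results

Write $m_k=N-k$.

**Theorem 2.** *Let $N\ge2$ and $L>0$. Let $f_1,\dots,f_{N-1}$ be the unique solution of*
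$$\Big(1+\frac{(k+2)\,\varepsilon}{k\,m_k}\Big)f_k=f_{k-1}+\varepsilon\,\alpha_kf_{k+1}\quad(1\le k\le N-1),\qquad f_0=1,\quad f_N=0, \tag{5}$$
*with $\alpha_k=(m_k-1)/m_k^2$. Every algorithm in the anonymous model has MSE at least*
$$C_{\rm an}=\frac{\sigma^2}{N^2}\sum_{k=1}^{N-1}(1-f_k). \tag{6}$$
*Equality holds for the estimate*
$$y_o=\frac1N\sum_je^{-s_j}\pi(s_j)\,x_j. \tag{7}$$
*With $\alpha_k=1/m_k$ instead, the right side of (6) equals $C_{\rm lab}$.*

*Proof.* Set $U(s)=e^{-2s}\pi(s)^\theta$, with $\theta=1$ in the labelled model and $\theta=2$ in the anonymous one. By Theorem 1 and Proposition 1, the estimate (7) is optimal in the anonymous model, and in both models
$$\mathbb E\sum_{j\ne o}p_j^2=\mathbb E\sum_{j\ne o}U(s_j). \tag{8}$$

Let $w_k=\mathbb E\int_0^\infty U(s)\mathbf 1_{\{K(s)=k\}}\,ds$ and $b_k=km_kL$. Discoveries occur at rate $b_k$ and leave $U$ unchanged. Hence (8) equals $\sum_{k=1}^{N-1}f_k$, where $f_k:=b_kw_k$, and (4) gives (6).

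It remains to derive (5). Between events, $U$ decays at rate $2$. An exit from state $k+1$ multiplies it by $((m_k-1)/m_k)^\theta$. Integrating the forward equation for $\mathbb E[U(s)\mathbf 1_{\{K(s)=k\}}]$ over $s\ge0$ gives
$$(2+k+b_k)\,w_k=\mathbf 1_{\{k=1\}}+b_{k-1}w_{k-1}+(k+1)\Big(\frac{m_k-1}{m_k}\Big)^\theta w_{k+1}.$$
The last term vanishes for $k=N-1$. For $k<N-1$, we have $(k+1)w_{k+1}=\varepsilon f_{k+1}/(m_k-1)$. Since $b_0=0$, this yields (5).

Finally, $0\le\alpha_k\le1/m_k$. The matrix of (5) is thus strictly diagonally dominant by rows, and the solution is unique. ∎

To implement (7), each agent stores three numbers for each agent it knows of: the arrival time, the value, and the last time at which that agent is known to have been present. These determine $a_j$, $s_j$ and $K$. Communicating agents refresh their own entries and merge their tables by keeping the latest times, as in gossip-based failure detection [10].

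We now compare (6) with the Infection bound $C_{\rm Inf}$ of [1, Theorem 3]. That bound is $\frac{N-1}{N^2}\sigma^2\,\mathbb E[1-e^{-2T}]$, where $T$ is the time at which an epidemic without recovery, started from one agent, reaches another given agent. The $k$-th infection occurs after a sum of independent exponential times of rates $b_1,\dots,b_k$. Therefore
$$C_{\rm Inf}=\frac{\sigma^2}{N^2}\sum_{k=1}^{N-1}(1-q_k),\qquad q_k=\prod_{i=1}^k\Big(1+\frac{2\varepsilon}{i\,m_i}\Big)^{-1}. \tag{9}$$

**Theorem 3.** *Let $N\ge2$, $L>0$, $\rho=(N-1)L$ and $H=\sum_{k=1}^{N-1}1/k$.*

*(i) We have $C_{\rm Inf}<C_{\rm lab}\le C_{\rm an}<\frac32C_{\rm Inf}$. The middle inequality is strict if and only if $N\ge3$.*

*(ii) For fixed $N$ and $L\to\infty$,*
$$\frac{N^2L}{\sigma^2}\,(C_{\rm Inf},\,C_{\rm lab},\,C_{\rm an})\to(2H,\ 2H+1,\ 3H).$$

*(iii) If $\rho\ge1$, then*
$$-4-\frac{20H^2}{\rho}\ \le\ \frac{N^2L}{\sigma^2}\,C_{\rm an}-2H-\log\min\{\rho,N\}\ \le\ 2.$$

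*(iv) As $N\to\infty$, uniformly in $L>0$,*
$$\frac{C_{\rm lab}}{C_{\rm Inf}}=1+o(1),\qquad \frac{C_{\rm an}}{C_{\rm Inf}}=1+\frac12\min\Big\{1,\frac{\log\max\{\rho,1\}}{\log N}\Big\}+o(1).$$
*If moreover $\rho/\log N\to\infty$, then $C_{\rm Inf}\sim2\sigma^2\log N/(N\rho)$.*

*In particular, $\sup_{N,L}C_{\rm an}/C_{\rm lab}=3/2$.*

*Proof.* We prove (i) and (ii) here, and (iii) and (iv) in Appendix A.

Summation by parts gives $\sum_k(1-f_k)=\sum_km_k(f_{k-1}-f_k)$, and the same holds for $q$ with $q_0=1$. Substituting (5) and (9), we obtain
$$\sum_k(1-q_k)=\varepsilon\sum_k\frac{2q_k}k,\qquad \sum_k(1-f_k)=\varepsilon\sum_k\Big(\frac2k+c_k\Big)f_k. \tag{10}$$
Here $c_1=1$, and $c_k=1-m_{k-1}\alpha_{k-1}$ for $k\ge2$. For $k\ge2$, this means $c_k=0$ in the labelled model and $c_k=1/(m_k+1)$ in the anonymous model.

Next we show that, in both models,
$$0\le f_k<q_k<1\qquad(1\le k\le N-1). \tag{11}$$
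Insert $q$ in (5), with $q_N=0$. The left side exceeds the right side by
$$\varepsilon\,(q_k/m_k-\alpha_kq_{k+1})\ \ge\ \varepsilon\,(q_k-q_{k+1})/m_k\ >\ 0.$$
The matrix of (5) is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative, which gives (11). In particular, $C_{\rm Inf}<C_{\rm lab}$.

Since $0\le\pi\le1$, (8) gives $C_{\rm lab}\le C_{\rm an}$. For $N=2$, the two versions of (5) coincide. For $N\ge3$, the path of $K$ starts with $1,2,1,2$ with positive probability. The second discovery then has $\pi=(N-2)/(N-1)\in(0,1)$, so the inequality is strict.

In the anonymous model, $(c_k)$ is a permutation of $1,\frac12,\dots,\frac1{N-1}$, and $(q_k)$ is decreasing. By (11) and the rearrangement inequality,
$$\sum_k\Big(\frac2k+c_k\Big)f_k<\sum_k\Big(\frac2k+c_k\Big)q_k\le3\sum_k\frac{q_k}k .$$
With (10), this completes (i).

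As $\varepsilon\to0$, the system (5) tends to the nonsingular system $f_k=f_{k-1}$. Hence $f_k\to1$ and $q_k\to1$, and (10) gives (ii). The last assertion follows from (i) and (ii), since $3H/(2H+1)\to3/2$ as $N\to\infty$. ∎

### C. Discussion

For $N=3$, Theorem 2 and (9) give
$$\frac9{\sigma^2}(C_{\rm Inf},\,C_{\rm lab},\,C_{\rm an})=\Big(\frac{3L+2}{(L+1)^2},\ \frac{4L+6}{L^2+3L+3},\ \frac{18L+24}{4L^2+13L+12}\Big).$$

By Theorem 3(iv), any refinement that keeps inherited labels improves the Infection bound by a factor of only $1+o(1)$ in large systems. Anonymity raises it by a factor $1+c/2+o(1)$ when $\rho=N^c$ with $0\le c\le1$.

The optimal estimate (7) uses a large table. Over a wide range of rates, two real variables suffice to come within a constant factor of it. We use the periodic restarts of [11].

Each agent holds two variables $r$ and $y$, both zero at its arrival. Communicating agents average their variables $r$. At every multiple of a period $\tau$, each agent $j$ sets $y\leftarrow r$ and then $r\leftarrow x_j$.

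**Proposition 2.** *In the anonymous model with $\rho\ge1$ and $\tau=2\log(N\rho)/\rho$, this algorithm has MSE at most $\sigma^2(1+16\log(N\rho))/(N\rho)$ at all times.*

*Proof.* By periodicity, take $t\in[\tau,2\tau)$. Then $y_o(t)=\sum_\ell W_\ell\,x_\ell(0)$, where $x_\ell(0)$ is the value carried by label $\ell$ at time $0$, and the weights depend only on the events.

Let $W^0_\ell$ be the weights obtained by ignoring replacements. They sum to $1$, and $0\le W_\ell\le W^0_\ell$. Averaging two variables lowers the sum of squares by half their squared difference. Without replacements, the expected empirical variance of the variables $r$ thus decays at rate $NL/2$. By symmetry,
$$\mathbb E\,y_o^2\le\sigma^2\,\mathbb E\sum_\ell(W^0_\ell)^2\le\sigma^2\big(1/N+e^{-\rho\tau/2}\big).$$

Each $W^0_\ell$ is a sum of weights of paths from label $\ell$ at time $0$ to the label of $o$ at time $t$. The weight $W_\ell$ retains the paths that meet no replacement. Given the communications, a path and the label $\ell$ both avoid replacement on $[0,t]$ with probability at least $e^{-2t}$. Hence $\mathbb E[y_o\bar x]\ge\sigma^2e^{-2t}/N$.

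Since $\mathbb E\bar x^2=\sigma^2/N$, the MSE is at most $\sigma^2(8\tau/N+e^{-\rho\tau/2})$, which is the stated bound. ∎

Appendix A shows that $C_{\rm Inf}\ge\sigma^2H/(N^2L)$ when $\rho\ge8H$. For $8H\le\rho\le N^c$, this algorithm is therefore optimal up to a factor that depends only on $c$.

## V. Variable size: Poisson model

### A. Presence probabilities

In backward time, the agents other than $o$ consist of a Poisson number of current agents, with mean $n$, and of non-current agents that appear at rate $n$. Each agent disappears at rate $1$. Each present undiscovered agent is discovered at rate $LK(s)$.

Define the following functions of the record:
$$\Lambda(s)=L\int_0^sK(u)\,du,\qquad v(s)=e^{-s-\Lambda(s)},\qquad \varphi(s)=\int_0^s\frac{du}{v(u)},$$
$$p(s)=\frac1{1+\varphi(s)},\qquad z=n\int_0^\infty v(s)\,ds .$$

**Proposition 3.** *Given $\mathcal F$, the variables $\chi_j$ and $Z$ are independent. Each $\chi_j$ is Bernoulli with parameter $p_j=p(s_j)$, and $Z$ is Poisson with mean $z$. Moreover, given the record up to $s$, discoveries occur at rate at most $\rho K(s)$.*

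*Proof.* At backward time $s$, consider three counts of undiscovered agents:

* the current agents present at time $t-s$;
* the non-current agents present at time $t-s$;
* the current agents that arrived after time $t-s$.

We claim that, given the record up to $s$, these counts and the indicators of the agents discovered so far are independent. We also claim that the indicators have the stated laws, and that the counts are Poisson with respective means
$$nv(s),\qquad nv(s)\varphi(s),\qquad n\int_0^sv(u)\,du .$$

This holds at $s=0$. Suppose it holds at time $0$ or at an event of the record, after which $K=k$. Freeze $K$ at $k$, so that the undiscovered agents evolve independently. We have
$$v'=-(1+kL)\,v,\qquad (v\varphi)'=1-(1+kL)\,v\varphi .$$
By the marking theorem, the three counts at a later time $s$ are independent and Poisson with the claimed means. They are also independent of the discoveries of current and of non-current agents up to $s$. These discoveries form independent Poisson processes, of intensities $kLnv$ and $kLnv\varphi$.

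The next event of the record is the first of these discoveries, or an exit, or a communication between active agents. The last two types are governed by independent clocks. The active partner in a discovery is uniform and independent of everything else. Conditioning on the next event and on its time $s$ therefore leaves the law of the counts at $s$ unchanged. If that event is a discovery, the new agent is current with probability $v/(v+v\varphi)=p(s)$, independently of the other variables.

The claim follows by induction. Once $K=0$, nothing more is observed, and letting $s\to\infty$ gives the law of $Z$.

Finally, $g=v(1+\varphi)$ satisfies $g(0)=1$ and $g'=1-(1+LK)g$, so $g\le1$. The discovery rate $LKng$ is thus at most $\rho K$. ∎

### B. Results

For $j\ne o$, write $R_j=R-\chi_j\ge1$.

**Theorem 4.** *In the variable-size model, for all $n>0$ and $L>0$, the estimate*
$$y_o=\sum_jx_j\,p_j\int_0^1e^{-z(1-u)}\prod_{l\ne j}(1-p_l+p_lu)\,du \tag{12}$$
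*is optimal. Its MSE is*
$$C_{\rm var}=\sigma^2\,\mathbb E\Big[z\;\mathbb E_{\mathcal F}\frac1R\;\mathbb E_{\mathcal F}\frac1{R+1}+\sum_{j\ne o}p_j(1-p_j)\;\mathbb E_{\mathcal F}\frac1{R_j}\;\mathbb E_{\mathcal F}\frac1{R_j+1}\Big]. \tag{13}$$
*Moreover, with $\rho=nL$:*

*(i) If $n\to\infty$ and $\rho/\log n\to\infty$, then*
$$C_{\rm var}=(1+o(1))\,\sigma^2\,\frac{2\log n+\log\rho}{n\rho}.$$

*(ii) If $n$ is fixed and $L\to\infty$, then $C_{\rm var}=\Theta(\log L/L)$.*

*Proof.* Combine Theorem 1 with Proposition 3. Formula (12) follows from (2) and $1/r=\int_0^1u^{r-1}du$. Formula (13) follows from the right side of (3) and the Poisson identity $\mathbb E_{\mathcal F}[Z\psi(R)]=z\,\mathbb E_{\mathcal F}\psi(R+1)$, valid for every $\psi\ge0$. Parts (i) and (ii) are deduced in Appendix B from the next proposition. ∎

**Proposition 4.** *Let $\Gamma=1-\int_0^\infty v\,p\,d\Lambda\in[0,1]$. Then*
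$$n\sigma^2\,\mathbb E\frac{\Gamma}{(R+1)^2}\ \le\ C_{\rm var}\ \le\ n\sigma^2\,\mathbb E\frac{\Gamma}{R(R+1)}. \tag{14}$$

*Proof.* Let $V=Z+\sum_j\chi_j(1-p_j)$ and $\psi\ge0$. We compute $\mathbb E[V\psi(R)]$ in two ways. First, Proposition 3 gives
$$\mathbb E_{\mathcal F}[V\psi(R)]=z\,\mathbb E_{\mathcal F}\psi(R+1)+\sum_{j\ne o}p_j(1-p_j)\,\mathbb E_{\mathcal F}\psi(R_j+1). \tag{15}$$

Second, $V$ is a sum over the current agents other than $o$. Such an agent contributes $1-p(s)$ if it is discovered at $s$, and $1$ if it is never discovered. Apply the Mecke formula by adding one current agent. The exploration is unchanged until that agent is discovered, and $p(s)$ depends only on $K$ before $s$. Given the original system, the added agent is discovered in $ds$ with probability $e^{-s-\Lambda(s)}\,d\Lambda(s)$. Hence
$$\mathbb E[V\psi(R)]=n\,\mathbb E[\Gamma\,\psi(R+1)]. \tag{16}$$

For the lower bound, conditioning on $R_j$ gives
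$${\rm Var}_{\mathcal F}(\chi_j/R)\ge p_j(1-p_j)\,\mathbb E_{\mathcal F}(R_j+1)^{-2}.$$
By (3) and (15), $C_{\rm var}\ge\sigma^2\,\mathbb E[V/R^2]$. Now apply (16).

For the upper bound, two decreasing functions of the same random variable $X\ge1$ are nonnegatively correlated, so
$$\mathbb E_{\mathcal F}\frac1X\;\mathbb E_{\mathcal F}\frac1{X+1}\le\mathbb E_{\mathcal F}\frac1{X(X+1)} .$$
Use this in (13). Then apply (15) and (16) with $\psi(1)=0$ and $\psi(r)=1/((r-1)r)$ for $r\ge2$. ∎

### C. Discussion

Theorem 4(ii) shows that a variable size changes the order of the optimal error, from $1/L$ to $\log L/L$.

The extra logarithm has a simple interpretation. The quantity $\varphi(s)$ is the posterior odds that an agent last heard from $s$ time units ago has left. It plays the role of the odds statistic in Bayesian change detection [12]. In a large system, news needs a time of about $(\log n)/\rho$ to spread, and this delay is paid once for arrivals and once for departures. The odds then need a further time of about $(\log\rho)/\rho$ to reach order one. With a known constant size, the observer can stop waiting once it has heard from all the other agents, which caps the extra term at $\log N$.

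## VI. Conclusions

For i.i.d. values, exponential sojourns and homogeneous pairwise communications in steady state, we obtained attained lower bounds on the averaging error without inherited labels. At constant size, anonymity costs a factor less than $3/2$, and this constant cannot be lowered. With Poisson arrivals and unannounced departures, the optimal error carries an additional logarithm of the communication rate.

Our arguments use the symmetry between all pairs of agents, so structured communication graphs remain open. It also remains open whether algorithms with a bounded number of variables can attain the sharp constants.

## Appendix

### A. Proof of Theorem 3(iii) and (iv)

Let $f$ be the anonymous solution of (5). By (10),
$$\frac{N^2L}{\sigma^2}\,C_{\rm an}=S_1+S_2,\qquad S_1=\sum_k\frac{2f_k}k,\qquad S_2=\sum_kc_kf_k .$$
We repeatedly use $0\le f_k\le1$ and
$$\varepsilon\sum_k\frac1{km_k}=\frac{2\varepsilon H}N\le\frac{2H}\rho. \tag{17}$$

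Summing the first $k$ equations of (5) gives
$$\frac{1-f_k}\varepsilon=\sum_{i=1}^k\frac{2f_i}{im_i}+\frac{f_1}{N-1}+\sum_{i=2}^kd_if_i-\alpha_kf_{k+1}, \tag{18}$$
where
$$d_i=\frac1{m_i}-\frac{m_i}{(m_i+1)^2}\in\Big[\frac1{m_i(m_i+1)},\ \frac2{m_i(m_i+1)}\Big].$$

*Upper bound in (iii).* We have $S_1\le2H$ and $S_2\le H\le1+\log N$. Taking $k=N-1$ in (18) gives $\varepsilon\sum_{i\ge2}d_if_i\le1$. Hence the terms of $S_2$ with $i\ge2$ and $m_i\le\varepsilon$ sum to at most $1$. Those with $i\ge2$ and $m_i>\varepsilon$ sum to at most $\int_\varepsilon^{N-1}du/u=\log\rho$. Adding the term $i=1$, we get
$$S_2\le2+\log\rho\qquad(\rho\ge1). \tag{19}$$
The upper bound follows.

*Lower bound in (iii).* By telescoping, $\sum_{i=2}^kd_i\le2/m_k-2/(N-1)$. So (17) and (18) give
$$f_k\ge1-\frac{4H}\rho-\frac{2\varepsilon}{m_k}.$$
Using (17) again and $H\ge1$, we obtain $S_1\ge2H-16H^2/\rho$.

Let $\mu=\lceil\varepsilon\rceil$, which is at most $N-1$ because $\rho\ge1$. Since $c_k\ge1/(m_k+1)$ for all $k$,
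$$S_2\ge\sum_{m=\mu}^{N-1}\frac{1-4H/\rho-2\varepsilon/m}{m+1}\ge\log\frac{N+1}{\mu+1}-\frac{4H^2}\rho-2 .$$
As $\mu+1\le3\max\{1,\varepsilon\}$, the logarithm is at least $\log\min\{\rho,N\}-\log3$. This proves (iii).

*Proof of (iv).* Put $J=N^2LC_{\rm Inf}/\sigma^2=\sum_k2q_k/k$. By (9) and (17), $q_k\ge1-4H/\rho$, so
$$2H(1-4H/\rho)\le J\le2H. \tag{20}$$
This gives the stated equivalent of $C_{\rm Inf}$. It also gives $J\ge H$ for $\rho\ge8H$.

For fixed $N$, the ratio $J/\rho$ is proportional to $C_{\rm Inf}$, which decreases with $\rho$. Hence $J\ge\min\{H,\rho/8\}$ for all $\rho>0$. We distinguish three ranges.

* *Case $\rho\ge\log^2N$.* By (20), $J=2\log N+O(1)$. The claim for $C_{\rm an}$ follows from (iii). By (10) and (11), $1\le C_{\rm lab}/C_{\rm Inf}\le1+1/J$.

* *Case $\sqrt{\log N}\le\rho\le\log^2N$.* Since $S_1\le J$, (19) gives, uniformly in this range,
$$\frac{C_{\rm an}}{C_{\rm Inf}}-1\le\frac{2+\log\rho}{\min\{H,\rho/8\}}=o(1).$$

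* *Case $\rho\le\sqrt{\log N}$.* Since $\varepsilon/m_i\ge1/\rho$, we have $1/q_k\ge1+2(\log k)/\rho$. Thus $q_k\le1/\sqrt{\log N}$ for $k\ge\sqrt N$, and $C_{\rm Inf}\ge(1-o(1))\,\sigma^2(N-1)/N^2$. On the other hand, (6) gives $C_{\rm an}\le\sigma^2(N-1)/N^2$.

In the last two ranges, (i) shows that both ratios in (iv) are $1+o(1)$. This is the claim, because $\log\max\{\rho,1\}=o(\log N)$ there. ∎

### B. Proof of Theorem 4(i) and (ii)

We first bound $\Gamma$ along every path.

For $\xi>0$, let $T_\xi=\inf\{s:\Lambda(s)\ge\xi\}$ and $Y_\xi=T_\xi+\varphi(T_\xi)$. The change of variable $\xi=\Lambda(s)$ gives
$$\Gamma=\int_0^\infty e^{-\xi}\Big(1-\frac{e^{-T_\xi}}{1+\varphi(T_\xi)}\Big)d\xi\ \ge\ \int_0^\infty e^{-\xi}\,\frac{Y_\xi}{1+Y_\xi}\,d\xi, \tag{21}$$
where both integrands are read as $e^{-\xi}$ when $T_\xi=\infty$.

In the other direction, we have $p\ge1-\varphi$, $\ v\,d\Lambda=-dv-v\,ds$ and $v\varphi'=1$. For every $\tau\ge0$, integration by parts gives $\int_0^\tau\varphi v\,d\Lambda\le-\int_0^\tau\varphi\,dv\le\tau$. Therefore
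$$\Gamma\le1-\int_0^\tau v(1-\varphi)\,d\Lambda\le v(\tau)+\int_0^\tau v\,ds+\tau. \tag{22}$$

Suppose $\rho\ge1$ and take $\tau=(\log\rho)/L$. If $a_o>\tau$, then $K\ge1$ on $[0,\tau]$, so $v(\tau)\le1/\rho$. The opposite event has probability at most $\tau$, independently of the sojourns of the other agents. Thus
$$\mathbb E[\Gamma\mid\text{sojourns of the other agents}]\le\frac{1+3n\log\rho}\rho. \tag{23}$$

*Proof of (ii).* The upper bound follows from (14) and (23).

With probability $e^{-2n}$, no agent other than $o$ is present during $[t-1,t]$. On this event, $R=1$ and $\Lambda'\le L$ on $[0,1]$. Let $\xi\le\log L$. If $T_\xi\le1$, then
$$Y_\xi\ge\int_0^{T_\xi}e^{\Lambda(s)}ds\ge(e^\xi-1)/L .$$
If $T_\xi>1$, the bound $Y_\xi\ge(e^\xi-1)/L$ also holds, since its right side is less than $1$. So (21) gives $\Gamma\ge(\log L-1)/(2L)$ on this event. By (14),
$$C_{\rm var}\ge n\sigma^2e^{-2n}\,\frac{\log L-1}{8L}.$$

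*Lower bound in (i).* Write $\gamma=(2\log n+\log\rho)/\rho$, which tends to $0$, and fix $\delta\in(0,1/10)$.

By Proposition 3 and Gronwall's inequality, $\mathbb EK(s)\le e^{\rho s}$. For $s_*=(1-\delta)(\log n)/\rho$, this gives $\mathbb E\Lambda(s_*)\le n^{-\delta}$. The number of agents present at some time in $[t-\delta,t]$ is one plus a Poisson variable of mean $(1+\delta)n$. Hence, with probability $1-o(1)$,
$$\Lambda(s_*)<\delta,\qquad R+1\le(1+2\delta)n,\qquad \Lambda'\le\kappa_+:=(1+2\delta)\rho\ \text{ on }[0,\delta].$$

Work on this event, with $n$ so large that $2s_*\le\delta$. For $\xi\in[\delta,\log(\delta\rho)]$, we claim that
$$Y_\xi\ge\eta(\xi):=2s_*+\frac{e^\xi-e^\delta}{\kappa_+}.$$
Note that $\eta(\xi)\le2\delta$, that $T_\xi>s_*$, and that $\varphi(s)\ge s$. If $T_\xi>\delta$, then $Y_\xi\ge2\delta$, and the claim holds. Otherwise it follows from
$$\varphi(T_\xi)\ge s_*+\int_{s_*}^{T_\xi}e^{\Lambda(s)}ds\ge s_*+\frac{e^\xi-e^\delta}{\kappa_+}.$$

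Inserting the claim in (21) gives
$$(1+2\delta)\,\Gamma\ge2s_*\Big(e^{-\delta}-\frac1{\delta\rho}\Big)+\frac{\log(\delta\rho)-\delta-1}{\kappa_+}\ge(1-2\delta-o(1))\,\gamma .$$
By (14),
$$\liminf\frac{n\,C_{\rm var}}{\sigma^2\gamma}\ge\frac{1-2\delta}{(1+2\delta)^3}.$$
Letting $\delta\to0$ gives the lower bound.

*Upper bound in (i).* Call an agent other than $o$ *persistent* if it is present throughout $[t-\delta,t]$. The number $R_*$ of persistent agents is Poisson with mean $ne^{-\delta}$, and $R\ge R_*+1$.

The event $R_*<(1-2\delta)n$ has probability exponentially small in $n$. By (23), it contributes $o(\gamma/n^2)$ to $\mathbb E[\Gamma/(R(R+1))]$.

Now condition on $R_*=r\ge(1-2\delta)n$. The implied constants below depend only on $\delta$. Let $\tau_0$ be the first backward time at which a communication clock between $o$ and a persistent agent rings, with these clocks extended beyond the sojourns. From that agent, run an epidemic without recovery among the persistent agents, using their communication clocks. Let $\tau_1$ be the backward time at which it reaches $\lceil(1-\delta)r\rceil$ of them.

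The time $\tau_1$ is a sum of independent exponential variables, of rates $rL$ and $k(r-k)L$ for $1\le k<(1-\delta)r$. Put $\kappa_-=(1-3\delta)\rho$. Using $\frac r{k(r-k)}=\frac1k+\frac1{r-k}$ and $r-k>\delta r$, we obtain
$$\mathbb E\tau_1\le\frac{\log r+O(1)}{rL}\le\frac{\log n+O(1)}{\kappa_-}=o(1),\qquad {\rm Var}\,\tau_1=O(\rho^{-2}).$$
Moreover, $\mathbb P(a_o\le\tau_0)=1/(1+rL)$. By Chebyshev's inequality, the event $\{a_o>\tau_0,\ \tau_1\le\delta/2\}$ has probability $1-O(1/\rho)$.

On this event, each agent infected by time $\tau_1$ is active from its infection until $\delta$. Hence $\Lambda'\ge\kappa_-$ on $[\tau_1,\delta]$. Apply (22) with $\tau=\tau_1+(\log\rho)/\kappa_-$, which is at most $\delta$ for large $n$. We have $v(\tau)\le1/\rho$ and $\int_0^\tau v\,ds\le\tau_1+1/\kappa_-$. Since $\Gamma\le1$ outside the event, uniformly in $r$,
$$\mathbb E[\Gamma\mid R_*=r]\le2\,\mathbb E\tau_1+\frac{\log\rho}{\kappa_-}+O(1/\rho)\le\frac{(1+o(1))\,\gamma}{1-3\delta}.$$
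By (14),
$$\limsup\frac{n\,C_{\rm var}}{\sigma^2\gamma}\le\frac1{(1-3\delta)(1-2\delta)^2}.$$
Letting $\delta\to0$ completes the proof. ∎
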